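# ML-HOOT: The Minimax Rate of Monte-Carlo Planning in Discounted Continuous Space MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Monte-Carlo tree search (MCTS) with continuous actions, such as that of POLY-HOOT (Mao et al., 2020), fix a search depth $D$. They leave an error $\gamma^D\varepsilon_0$ from the value oracle at the leaves, and their convergence exponent deteriorates rapidly with $D$. We determine, up to a constant factor, how accurately the optimal value itself can be estimated from $n$ simulator calls. For discount factor $\gamma$ and near-optimality dimension $d>0$, the minimax error is

$$\Theta\Big(\sqrt{\ln n}\,\exp\Big(-\sqrt{\tfrac2d\ln\tfrac1\gamma\,\ln n}\Big)\Big).$$

We also find its dependence on the oracle error $\varepsilon_0$ for every $n$, again up to a constant factor. The rate is attained by a new algorithm, ML-HOOT, for stochastic transitions on an arbitrary state space. Its building block is a bandit backup that does not amplify the bias of its inputs and has only constant overhead. The matching lower bound holds already for deterministic, noiseless MDPs.

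## 1 Introduction

Monte-Carlo tree search (MCTS) evaluates a state by simulating a look-ahead tree and consulting a value oracle at its leaves. In control problems the actions form a continuum. A planner must then divide its budget between resolving each action finely and looking far ahead. This paper identifies the best division and the error that results from it.

Mao et al. (2020) proved that POLY-HOOT, run to depth $D$ with an oracle of error $\varepsilon_0$, has bias at most $O(n^{-\zeta})+\gamma^D\varepsilon_0$ when transitions are deterministic. To converge to the optimal value, $D$ must grow with $n$. However, their exponent $\zeta$ is doubly exponentially small in $D$. Even if the hidden constant is ignored, the best choice of $D$ yields only a negative power of $\ln\ln n$ (Section 2.2).

A sharp analysis at growing depth is delicate because losses multiply across levels. A logarithmic factor in the cost of one backup changes the final rate, and so does a constant amplification of its error. Moreover, a node inherits a bias about $D$ times larger than the resolution at which it must optimize. At that resolution, the function it observes need not be smooth or have few near-optimal actions.

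We overcome these difficulties with Multilevel Hierarchical Optimistic Optimization applied to Trees (ML-HOOT). Each node reports an optimistic bound on its value, which is stable under arbitrary bounded perturbations. A clipped and randomly truncated sequence of such bounds then gives a cheap sample of the value.

**Contributions.** First, we prove that the root mean square error of ML-HOOT is at most $CD\gamma^{D/2}n^{-1/(dD+2)}+\gamma^D\varepsilon_0$, with $C$ *independent of the depth*. Balancing the two terms gives convergence to the optimal value. Second, we prove that no planner improves on the balanced bound by more than a constant factor, for any budget and any oracle error. Third, we show that the same rate governs the selection of a near-optimal action.

**Related Work.** HOOT (Mansley et al., 2011) combines UCT (Kocsis and Szepesvári, 2006) with the bandit strategy HOO (Bubeck et al., 2011). POLY-HOOT adds the polynomial bonuses of Shah et al. (2020). Dam (2025) extends its guarantee to stochastic transitions among finitely many states. That result is also for fixed depth, and its concentration exponent is at least halved at each level.

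Upper bounds of the general form $\exp(-c\sqrt{\ln n})$ are not new. One follows from sparse sampling (Kearns et al., 2002) on a grid of actions, which pays for the ambient dimension and for a full Monte-Carlo average at every level. The closest infinite-horizon result is that of Buşoniu et al. (2018), who obtain bounds of this form for noiseless deterministic systems with Lipschitz dynamics and rewards. We determine the optimal $c$, the prefactor and the effect of the oracle, and we assume no regularity in the state.

Better rates are possible with other structure. Examples are finitely many actions (Grill et al., 2016; Beck et al., 2025; Belomestny, 2026), entropy regularization (Meunier et al., 2025), and overlapping transition densities (Lev-Yehudi and Indelman, 2026).

Several of our tools come from earlier work. The search routine is a noisy version of DOO (Munos, 2011). Optimistic bounds serve as certificates in Bachoc et al. (2021), and perturbed evaluations are studied by Bouttier et al. (2020). Branching-process analysis of tree search goes back to Karp and Pearl (1983). We use the median trick (Jerrum et al., 1986) and randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015), which Syed and Wang (2023) applied recursively to nested expectations. Our lower bound refines the hidden-reward argument of Kearns et al. (2002).

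**Outline.** Section 2 fixes the model, Section 3 describes ML-HOOT and the assumption, Section 4 states the results, and Section 5 concludes. The appendices contain the subroutines and complete proofs.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider an MDP with state space $S$, action space $A$ and discount factor $\gamma\in(0,1)$. A call to the generative model at $(s,a)$ returns a fresh sample $(r,s')$ of the reward and the next state. For bounded $W:S\to\mathbb R$, write

$$Q_W(s,a)=\mathbb E[r+\gamma W(s')],\qquad (\mathcal BW)(s)=\sup_{a\in A}Q_W(s,a).$$

As usual, the functions involved are assumed measurable. The optimal value $V^*$ is the bounded fixed point of the $\gamma$-contraction $\mathcal B$, and $Q^*=Q_{V^*}$.

We are given an oracle $\hat V$ with $\|\hat V-V^*\|_\infty\le\varepsilon_0$. Its value iterates are $V^{(k)}=\mathcal B^k\hat V$, $k\ge0$. We choose units in which

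$$|r|\le1,\qquad |V^*|\le1,\qquad |V^{(k)}|\le1,\qquad 0<\varepsilon_0\le1.$$

For rewards bounded by $R_{\max}$, dividing by $R_{\max}/(1-\gamma)+\varepsilon_0$ achieves this. Having no oracle corresponds to $\hat V=0$ and $\varepsilon_0=1$.

A *planner with budget $n$* is an adaptive randomized algorithm that makes at most $n$ calls on every run, at any state-action pairs. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### 2.2 Monte-Carlo Tree Search

POLY-HOOT averages the returns of $n$ trajectories of length $D$. For deterministic transitions, Theorem 1 of Mao et al. (2020) states that

$$\big|\mathbb E\hat V_n(s)-V^*(s)\big|\le O(n^{-\zeta})+\gamma^D\varepsilon_0,\qquad \zeta\le1-\eta^{(0)}. \tag{1}$$

Writing $d$ for their $d'$, their parameters satisfy $1-\eta^{(D-1)}\le\frac12$ and

$$1-\eta^{(t-1)}=\frac{1-\eta^{(t)}}{1+d+1/(1-\eta^{(t)})}\le(1-\eta^{(t)})^2.$$

Hence $\zeta\le2^{-2^{D-1}}$. Requiring $n^{-\zeta}\le\frac12$ therefore forces $\gamma^D\ge\gamma(\log_2\log_2n)^{-\log_2(1/\gamma)}$.

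### 2.3 Hierarchical Optimistic Optimization

As in HOO, the actions are organized in an infinite binary tree of nonempty cells. The root cell is $A$, and each cell is the union of its two children. A cell $c$ has a depth $h(c)$ and a fixed representative $a_c\in c$. Known parameters $\nu>0$ and $\rho\in(0,1)$ assign the resolution $\nu\rho^h$ to depth $h$. We call $\bar d=1/\log_2(1/\rho)$ the ambient dimension, since there are $\rho^{-\bar dh}$ cells of depth $h$. Throughout, $h$ indexes depth in this tree and $t$ indexes look-ahead depth.

## 3 Algorithm: ML-HOOT

ML-HOOT is given in Algorithm 1. Its subroutines Search, Chain and Backup, and the constant $G$, are defined in Appendix A. Every call of a subroutine uses fresh randomness.

> **Algorithm 1: ML-HOOT**
>
> **Input:** state $s$, budget $n$, depth $D$, oracle $\hat V$, parameters $\gamma,\nu,\rho,d$.
>
> 1. If $D=0$, return $\hat V(s)$. Otherwise set $\sigma=\gamma^{D/2}n^{-1/(dD+2)}$, $J=\lceil\log_2(1/\sigma)\rceil$ and $\delta_t=\min\{1,G\sigma\gamma^{-t}\}$.
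> 2. Define $\mathrm{Sample}(D,x)=\hat V(x)$. For $t<D$, let $\mathrm{Sample}(t,x)$ run $\mathrm{Backup}(\delta_t)$ on the following bandit. A pull of arm $a$ draws $(r,x')$ from the generative model at $(x,a)$ and returns $r+\gamma\,\mathrm{Sample}(t+1,x')$.
> 3. For $1\le j\le J$, let the routine $\mathcal E_j$ average $4^{j+1}$ runs of $\mathrm{Sample}(0,s)$. It stops and returns $0$ if it is about to exceed $4^jn\sigma^2/128$ calls to the generative model.
> 4. Return the last term $\hat V_n(s)=v_J$ of $\mathrm{Chain}(\mathcal E_1,\dots,\mathcal E_J)$.

Three features distinguish it from POLY-HOOT.

**1. Optimistic Values.** Search expands a prescribed number of cells and returns the smallest optimistic bound it has seen. It does not need to identify a good action, so inherited bias does not increase its cost.

**2. Clipped Refinement.** Chain follows estimates of increasing precision, but moves by at most $2^{1-j}$ at step $j$. Its increments therefore keep shrinking even when the estimates fluctuate across the whole range of the inherited bias.

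**3. Random Truncation.** Backup computes the expensive steps of the chain only with small probability and reweights them. Its expected cost then has the same order as that of a noiseless search.

The algorithm queries only states that it has already visited.

### 3.1 Analysis Setup

Fix $d>0$ and $\kappa\ge1$.

**Definition 1.** A bounded function $f:A\to\mathbb R$ with supremum $f^*$ is *regular* if the following hold.

- **(R1)** There is an infinite path of cells $c_0^*\supseteq c_1^*\supseteq\cdots$ from the root such that $f\ge f^*-\nu\rho^h$ on $c_h^*$ for every $h$.
- **(R2)** For every $h$, at most $\kappa\rho^{-dh}$ cells $c$ of depth $h$ satisfy $\sup_cf\ge f^*-2\nu\rho^h$.

**Assumption 1.** At least one of the following holds.

- **(a)** $Q^*(s,\cdot)$ is regular for every $s$.
- **(b)** $Q_{V^{(k)}}(s,\cdot)$ is regular for every $s$ and every $k\ge0$.

*Remark 1.* Mao et al. (2020) impose the HOO assumptions on the functions in (b). These imply (R1) with $\nu=\nu_1$, and (R2) for any $d$ above the near-optimality dimension (their Lemmas 2 and 3). We require explicitly that the constants be the same at all states and depths. A search of depth $D$ uses (b) only for $k<D$. Alternative (a) allows an arbitrarily rough oracle. Stating regularity through the cells alone follows Grill et al. (2015).

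*Remark 2.* For $d=\bar d$, (R2) holds automatically with $\kappa=1$, so only $d\le\bar d$ is of interest. For example, if $Q^*(s,\cdot)$ is uniformly Lipschitz on $A=[0,1]^m$, halving the coordinates in turn gives (a) with $d=\bar d=m$.

## 4 Main Results

The rate is expressed through a critical depth. Let

$$\phi(D)=\frac{D\gamma^{-D/2}}{\varepsilon_0},\qquad D_n=\max\{D\ge1:\ \phi(D)^{dD+2}\le n\},\qquad \varepsilon_n=\gamma^{D_n}\varepsilon_0, \tag{2}$$

where $D$ ranges over integers, and $D_n=0$ if the set is empty.

In Theorems 1 and 2, the positive constants $C$ and $c$ depend only on $\nu,\rho,\kappa,d$ and a positive lower bound for $\gamma$. They do not depend on $n$, $D$, $\varepsilon_0$ or the state space, and they do not degenerate as $\gamma\to1$.

### 4.1 Convergence and Optimality of ML-HOOT

**Theorem 1.** *Under Assumption 1, for every $n\ge1$ and $s\in S$, Algorithm 1 makes at most $n$ calls. For every $D\ge1$ with $(D\gamma^{-D/2})^{dD+2}\le n$, its output satisfies*

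$$\big\|\hat V_n(s)-V^*(s)\big\|_2\le C\,D\,\gamma^{D/2}\,n^{-1/(dD+2)}+\gamma^D\varepsilon_0. \tag{3}$$

*With $D=D_n$, it satisfies*

$$\big\|\hat V_n(s)-V^*(s)\big\|_2\le(C+1)\,\varepsilon_n. \tag{4}$$

*Proof sketch.* The proof, in Appendix C, has three steps.

**1. Biased bandits.** Backup turns samples of action values with bias $b$ into a sample of their supremum with bias $b+O(\delta)$ and bounded variance. It uses $O(\delta^{-d})$ pulls on average (Theorem 3).

**2. Induction step.** The output of one level meets the hypotheses of the level above. Biases add with weights $\gamma^t$, and costs multiply. Taking $\delta_t\propto\gamma^{-t}$ equalizes the $D$ contributions to the bias.

**3. Averaging at the root.** The Monte-Carlo factor $\sigma^{-2}$ is paid only once. A second use of Chain converts the expected cost into a hard budget. ∎

**Theorem 2.** *Let $\nu>0$, $\rho\in(0,1)$, $0<d\le\bar d$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\nu$ and $\rho$. Let $A=[0,1)$ with dyadic cells. For every $n\ge1$, every $\varepsilon_0\in(0,1]$ and every planner with budget $n$, there are an MDP, an oracle with error at most $\varepsilon_0$ and a state $s$ for which the planner's output $\tilde V$ satisfies*

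$$\mathbb E\big|\tilde V-V^*(s)\big|\ge c\,\varepsilon_n.$$

*The MDP has deterministic transitions and rewards and satisfies both parts of Assumption 1. If the planner's output always lies in $[-1,1]$, the same bound holds for the bias $|\mathbb E\tilde V-V^*(s)|$.*

Thus $\varepsilon_n$ is the minimax error up to a constant factor. For bounded outputs, this remains true under the weaker bias criterion of (1). The lower bound also holds for the Lipschitz class of Remark 2 (see Remark 4). The rate has the following closed form.

**Corollary 1.** *Fix $\gamma$ and $d$. For $n\ge2$, put $L=\ln(1/\varepsilon_0)$ and $\Lambda=\big(L^2+\frac2d\ln\frac1\gamma\,\ln n\big)^{1/2}$. Uniformly in $n$ and $\varepsilon_0$,*

$$\varepsilon_n=\Theta\big((1+\Lambda)^{1-L/\Lambda}e^{-\Lambda}\big). \tag{5}$$

*In particular, as $n\to\infty$ with $\varepsilon_0$ fixed, or more generally with $L=O((\ln n)^{1/4})$,*

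$$\varepsilon_n=\Theta\Big(\sqrt{\ln n}\,\exp\Big(-\sqrt{\tfrac2d\ln\tfrac1\gamma\,\ln n}\Big)\Big). \tag{6}$$

The rate (6) is faster than every negative power of $\ln n$ and slower than every negative power of $n$. So no planner can remove the oracle term from (1) while keeping a polynomial worst-case rate. An oracle of fixed accuracy does not change the order of the error, and (6) is attained without knowing $\varepsilon_0$ by setting it to $1$ in (2).

**Corollary 2.** *Under Assumption 1(a), if $D_n>\lceil(4\bar d+9)/d\rceil$, some planner with budget $n$ returns an action $\hat a$ with $\mathbb E[V^*(s)-Q^*(s,\hat a)]=O(\varepsilon_n)$. In the setting of Theorem 2, every planner has worst-case expected loss $\Omega(\varepsilon_n)$.*

### 4.2 The Backup in the Biased Setting

Let $f$ be regular with $|f^*|\le1$. Consider a bandit in which each pull of arm $a$ returns an independent copy of a random variable $Y(a)$, with two properties.

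A. *Fixed-arm bias:* $|\mathbb EY(a)-f(a)|\le b$ for every $a$.

B. *Fixed-arm variance:* $\operatorname{Var}Y(a)\le5$ for every $a$.

No regularity of $a\mapsto\mathbb EY(a)$ is assumed, and $b\ge0$ is unknown.

**Theorem 3.** *There are constants $C_2=C_2(\nu,\rho,\kappa,d)$ and $C_3=C_3(\rho,d)\ge1$ such that, for every $\delta\in(0,1]$, $\mathrm{Backup}(\delta)$ makes at most $C_3\delta^{-d}$ pulls in expectation. Its output $Z$ has the following properties.*

A. *Optimal-arm bias:* $|\mathbb EZ-f^*|\le b+C_2\delta$ *and* $|\mathbb EZ|\le1$.

B. *Optimal-arm variance:* $\operatorname{Var}Z\le1$.

*Remark 3.* The coefficient of $b$ is exactly one, the cost does not depend on $b$, and the cost has no logarithmic factor. These properties are what make $C$ in (3) independent of $D$.

## 5 Conclusions

We have determined the minimax error of Monte-Carlo planning in discounted MDPs with continuous actions, jointly in the budget and the oracle error. Under Assumption 1, random rewards and transitions increase this error by at most a constant factor.

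The upper bound concerns a new algorithm, and we do not know whether POLY-HOOT can be tuned to attain it. Our constants are large, and we make no claim about empirical performance. We have also not determined the sharp rate for $d=0$, although Theorem 1 applies to that case with any positive $d$.

## A Algorithm Details

The subroutines use the constants

$$\theta=2^{-d/4},\qquad B=\Big\lceil\Big(2+\frac2{1-\sqrt\theta}\Big)^2\Big\rceil,\qquad C_3=\frac{2^{16+d}B}{(1-\rho^2)(1-\theta)^2},\qquad G=\gamma^{-1/2}\Big(\frac{2^{13}C_3}{\gamma}\Big)^{1/d}.$$

None of them involves $\kappa$.

> **Algorithm 2: Search$(K,\tau)$**
>
> 1. Set $M=\lceil160/((1-\rho^2)\tau^2)\rceil$. When a cell $c$ becomes a leaf, pull $a_c$ exactly $M$ times. With $\bar Y_c$ the average, give $c$ the index $U_c=\bar Y_c+2\nu\rho^{h(c)}$.
> 2. Start with the root as the only leaf.
> 3. Repeat $K$ times: select a leaf of largest index, record that index, and replace the leaf by its two children.
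> 4. Return the smallest recorded index.

Search makes $(2K+1)M$ pulls.

> **Algorithm 3: Chain$(\mathcal E_1,\dots,\mathcal E_J)$**
>
> Set $v_0=0$. For $j=1,\dots,J$:
>
> 1. Run $\mathcal E_j$ independently $16(J-j+1)$ times. Let $X_j$ be the median of the outputs, projected onto $[-1,1]$.
> 2. Let $v_j$ be the projection of $X_j$ onto $[v_{j-1}-2^{1-j},\,v_{j-1}+2^{1-j}]$.

> **Algorithm 4: Backup$(\delta)$**
>
> 1. Set $J=\lceil\log_2(1/\delta)\rceil$. For $1\le j\le J$, set $K_j=\lceil2^{d(J+j)/2}\rceil$ and $p_j=\min\{1,4^{-j}\theta^{j-J}\}$, and let $\mathcal E_j$ be $\mathrm{Search}(K_j,2^{-j-1})$.
> 2. Draw $T\in\{0,\dots,J\}$ with $\mathbb P(T\ge j)=p_j$. This is possible because $p_j$ is nonincreasing.
> 3. Run only the first $T$ steps of $\mathrm{Chain}(\mathcal E_1,\dots,\mathcal E_J)$, and set $Z'=\sum_{j=1}^T(v_j-v_{j-1})/p_j$.
> 4. Perform steps 2 and 3 independently $B$ times, and return the average $Z$ of the values $Z'$.

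## B Proof of Theorem 3

The proof uses Lemmas 1 and 2 of Appendix F, which analyze Search and Chain. The constant $C_1$ is defined in Lemma 1. For the analysis, generate the whole sequence $v_0,\dots,v_J$ independently of $T$.

### B.1 Bias

By the inequality of arithmetic and geometric means,

$$C_1K_j^{-1/d}\le C_12^{-(J+j)/2}\le2^{-j}+\tfrac14C_1^22^{-J}.$$

Put $b'=b+\frac14C_1^22^{-J}$. By Lemma 1 with $\tau=2^{-j-1}$, the output of $\mathcal E_j$ is within $2^{1-j}$ of $[f^*-b',f^*+b']$ with probability at least $3/4$. Lemma 2 gives $|v_J|\le1$ and $\mathbb E|v_J-f^*|\le b'+5\cdot2^{-J}$.

Since $T$ is independent of the chain,

$$\mathbb EZ=\sum_{j=1}^J\mathbb E[v_j-v_{j-1}]=\mathbb Ev_J.$$

As $2^{-J}\le\delta$, property A holds with $C_2=5+C_1^2/4$.

### B.2 Variance

On every run, $|v_j-v_{j-1}|\le2^{1-j}$. Minkowski's inequality gives

$$\|Z'\|_2\le\sum_{j=1}^J\frac{2^{1-j}}{\sqrt{p_j}}=\sum_{j=1}^J2\max\{2^{-j},\theta^{(J-j)/2}\}\le2+\frac2{1-\sqrt\theta}\le\sqrt B.$$

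Hence $\operatorname{Var}Z=\operatorname{Var}(Z')/B\le1$.

### B.3 Number of pulls

In $\mathcal E_j$ we have $M\le641\cdot4^j/(1-\rho^2)$ and $2K_j+1\le6\cdot2^{dJ}\theta^{2(J-j)}$. Step $j$ of the chain runs $\mathcal E_j$ exactly $16(J-j+1)$ times, and it is executed with probability $p_j\le4^{-j}\theta^{-(J-j)}$. Since $16\cdot6\cdot641<2^{16}$ and $2^J\le2/\delta$, the expected number of pulls is at most

$$\frac{2^{16}B\,2^{dJ}}{1-\rho^2}\sum_{i\ge0}(i+1)\theta^i\le C_3\delta^{-d}.\qquad∎$$

## C Proof of Theorem 1

For $D\ge1$ we have $4^J\sigma^2\le4$ in Algorithm 1. So on every run the number of calls is at most

$$\sum_{j=1}^J16(J-j+1)\frac{4^jn\sigma^2}{128}\le\frac18\cdot\frac{16}9\cdot4^J\sigma^2n<n.$$

The hypothesis of (3) says that $D\sigma\le\gamma^D$. Suppose first that $G\sigma>\gamma^D$. Then $D<G$ and $D\sigma>\gamma^G/G$. The error never exceeds $2$, so (3) holds whenever $C\ge2G\gamma^{-G}$. From now on assume $G\sigma\le\gamma^D$, so that $\delta_t=G\sigma\gamma^{-t}$ for all $t<D$.

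Set $W_t=V^*$ under Assumption 1(a), and otherwise set $W_t=V^{(D-t)}$. In both cases, for $t<D$, the function $Q_{W_{t+1}}(x,\cdot)$ is regular with supremum $W_t(x)\in[-1,1]$.

Let $\mu_t(x)=\mathbb E\,\mathrm{Sample}(t,x)$ and $b_t=\|\mu_t-W_t\|_\infty$. Let $N_t$ be the supremum over $x$ of the expected number of calls made by $\mathrm{Sample}(t,x)$. We show by backward induction that $|\mu_t|\le1$ and $\operatorname{Var}\mathrm{Sample}(t,x)\le1$, and we bound $b_t$ and $N_t$ along the way.

### C.1 Base case

At $t=D$ the sample is the deterministic number $\hat V(x)\in[-1,1]$, and $N_D=0$. In case (a), $b_D\le\varepsilon_0$. In case (b), $b_D=0$.

### C.2 Induction step

Consider a pull $Y(a)=r+\gamma\,\mathrm{Sample}(t+1,x')$ at a state $x$. Given $(r,x')$, its mean lies in $[-2,2]$ and its variance is at most $1$. Thus $\operatorname{Var}Y(a)\le5$. Its mean $Q_{\mu_{t+1}}(x,a)$ differs from $Q_{W_{t+1}}(x,a)$ by at most $\gamma b_{t+1}$. Pulls are independent, and their law depends only on $a$.

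Theorem 3 therefore applies and yields the induction hypothesis at level $t$. The number of pulls is determined by the draws of $T$, and each pull has conditional expected cost at most $1+N_{t+1}$. Hence

$$b_t\le\gamma b_{t+1}+C_2\delta_t,\qquad N_t\le C_3\delta_t^{-d}(1+N_{t+1}). \tag{7}$$

### C.3 Completing the proof

Unrolling the first recursion in (7) gives $b_0\le C_2GD\sigma+\gamma^Db_D$. In case (b), contraction gives $\|W_0-V^*\|_\infty\le\gamma^D\varepsilon_0$. So in both cases

$$|\mu_0(s)-V^*(s)|\le C_2GD\sigma+\gamma^D\varepsilon_0. \tag{8}$$

Since $C_3\delta_t^{-d}\ge1$, the second recursion gives $1+N_t\le2C_3\delta_t^{-d}(1+N_{t+1})$. By the definitions of $\sigma$ and $G$,

$$N_0\le(2C_3)^D(G\sigma)^{-dD}\gamma^{dD(D-1)/2}=(2^{-12}\gamma)^Dn^{dD/(dD+2)}\le2^{-12}n\sigma^2.$$

Consider the routine $\mathcal E_j$ of Algorithm 1 without its stopping rule. Its expected cost is at most $4^jn\sigma^2/1024$, so by Markov's inequality it exceeds its allowance with probability at most $1/8$. By Chebyshev's inequality, it deviates from $\mu_0(s)$ by more than $2^{1-j}$ with probability at most $1/16$.

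The stopped routine thus satisfies the hypothesis of Lemma 2 with $I=\{\mu_0(s)\}$. It follows that $\|\hat V_n(s)-\mu_0(s)\|_2\le5\sigma$. Together with (8), this proves (3) with

$$C=\max\{2G\gamma^{-G},\ C_2G+5\}.$$

This constant is nonincreasing in $\gamma$.

If $D_n=0$, (4) is immediate. Otherwise $D=D_n$ satisfies the hypothesis of (3), because $\varepsilon_0\le1$. Moreover, $D\sigma\le D\gamma^{D/2}/\phi(D)=\varepsilon_n$. This proves (4). ∎

## D Proof of Theorem 2

We hide a reward at depth $D$, which can be seen only if the *sum* of the discounted errors in $D$ actions is small. The depth is chosen in D.4. Put $\varepsilon=\gamma^D\varepsilon_0$ and $w=\min\{\nu,1\}/2$.

### D.1 The instances

For distinct $a,a'\in[0,1)$, let $\ell(a,a')=\rho^h$, where $h$ is the depth of their smallest common dyadic cell. Let $\ell(a,a)=0$. Then $\ell$ is a metric bounded by $1$.

Put $\omega=d/\bar d\in(0,1]$, so that $2^\omega=\rho^{-d}$. Call a position $i\ge1$ *free* if $\lfloor\omega i\rfloor>\lfloor\omega(i-1)\rfloor$. Let $E$ be the set of points whose binary digits vanish at all other positions. Let $\pi$ be the law on $E$ under which the free digits are independent fair bits.

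Exactly $2^{\lfloor\omega h\rfloor}\le\rho^{-dh}$ cells of depth $h$ meet $E$, and each has mass at most $2\rho^{dh}$. A closed $\ell$-ball of radius $u>0$ is a cell whose depth $h$ satisfies $\rho^h\le u$. Therefore

$$\pi\{y:\ell(a,y)\le u\}\le2u^d\qquad\text{for all }a\in A,\ u>0. \tag{9}$$

The states are the sequences $(a_0,\dots,a_{t-1})$ with $0\le t\le D$, together with an absorbing state $\dagger$. They can be encoded as points of $\mathbb R^{D+1}$. An action is appended to a sequence of length less than $D$, and otherwise leads to $\dagger$. The query state $s$ is the empty sequence, and the oracle is $\hat V=0$.

For $z=(z_0,\dots,z_{D-1})\in E^D$, define $g_z(\dagger)=0$ and

$$g_z(a_0,\dots,a_{t-1})=\gamma^{-t}\Big(\varepsilon-w\sum_{i<t}\gamma^i\ell(a_i,z_i)\Big)_+\in[0,\varepsilon_0].$$

In the null MDP $\mathcal M_0$, action $a$ earns $-w\ell(a,E)$ at every state. In $\mathcal M_z$, each state $x$ of length $D$ earns $g_z(x)$ in addition. All rewards lie in $[-1,1]$.

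### D.2 Verifying the assumption

In $\mathcal M_0$, the optimal value and all value iterates vanish. In $\mathcal M_z$, direct substitution gives

$$Q_{g_z}(x,a)=\begin{cases}\big(g_z(x)-w\ell(a,z_t)\big)_+-w\ell(a,E),&x\text{ has length }t<D,\\ g_z(x)-w\ell(a,E),&\text{otherwise.}\end{cases} \tag{10}$$

The maximum over $a$ is $g_z(x)$, so $V^*=g_z$. In particular, $V^*(s)=\varepsilon$ and the oracle error is at most $\varepsilon_0$. By induction on $k$, the iterate $V^{(k)}$ equals $g_z$ on sequences of length greater than $D-k$ and vanishes elsewhere.

Every function $f$ in Assumption 1 is therefore either of the form (10) or equal to $-w\ell(\cdot,E)$. Each is $\nu$-Lipschitz for $\ell$ and attains its maximum, which gives (R1). Each also satisfies $f\le f^*-w\ell(\cdot,E)$.

Fix an integer $k_0$ with $\rho^{-k_0}>2\nu/w$. A cell of depth $h\ge k_0$ counted in (R2) contains a point at distance less than $\rho^{h-k_0}$ from $E$. Its ancestor of depth $h-k_0$ must then meet $E$. So there are at most $2^{k_0}\rho^{-dh}$ such cells, a bound that is trivial for $h<k_0$. Thus (R2) holds with $\kappa_0=2^{k_0}$.

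### D.3 Probability of seeing the reward

Draw $z\sim\pi^D$ and fix a state $x=(a_0,\dots,a_{D-1})$. For $\alpha>0$, (9) gives

$$\mathbb E\,e^{-\alpha\ell(a_i,z_i)}\le\int_0^\infty\alpha e^{-\alpha u}\,2u^d\,du=2\Gamma(d+1)\alpha^{-d}.$$

Put $\alpha_i=Dw\gamma^i/\varepsilon$. The geometric mean of these numbers is $w\gamma^{-1/2}\phi(D)\ge w\phi(D)$. The event $g_z(x)>0$ is the event $\sum_i\alpha_i\ell(a_i,z_i)<D$. By Markov's inequality and independence,

$$\mathbb P(g_z(x)>0)\le e^D\prod_{i<D}2\Gamma(d+1)\alpha_i^{-d}\le\psi^{-dD}, \tag{11}$$

where $\psi=\phi(D)/C_4$ and $C_4=(2e\Gamma(d+1))^{1/d}/w\ge1$.

Run the planner on $\mathcal M_0$ and $\mathcal M_z$ with the same random seed. Its queries on $\mathcal M_0$ are independent of $z$. The two runs coincide unless one of those queries is at a state of length $D$ with $g_z>0$. By (11), they differ with probability at most $n\psi^{-dD}$.

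### D.4 Completing the proof

Let $D'=D_n+1$, so that $n<\phi(D')^{dD'+2}$. Let $k$ be the least integer with $dk\ge6$ and $\gamma^{-k/2}\ge2C_4^2$, and take $D=D'+k$. Then $\psi\ge2C_4\phi(D')$, where $\phi(D')\ge1$. Also $1/\varepsilon\le\phi(D)^2=C_4^2\psi^2$. Hence

$$4n/\varepsilon\le4C_4^2\psi^{dD'+4}\le\psi^{dD'+6}\le\psi^{dD}.$$

So the two runs differ with probability at most $\varepsilon/4$.

Suppose the output lies in $[-1,1]$. Then, for some $z$, its expectations on $\mathcal M_0$ and $\mathcal M_z$ differ by at most $\varepsilon/2$. The optimal values differ by $\varepsilon$, so the bias is at least $\varepsilon/4$ on one of the two MDPs. For a general planner, projecting the output onto $[-1,1]$ cannot increase its absolute error. Its mean absolute error is therefore at least $\varepsilon/4$ on one of our instances.

Finally, $\varepsilon=\gamma^{k+1}\varepsilon_n$. By the minimality of $k$, we have $\gamma^{k-1}\ge\min\{\gamma^{6/d},1/(4C_4^4)\}$. The theorem follows with $c=\frac14\gamma^2\min\{\gamma^{6/d},1/(4C_4^4)\}$. ∎

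*Remark 4.* For the Lipschitz class of Remark 2, take $A=E=[0,1]^m$, $\ell(a,a')=\frac12\|a-a'\|_\infty$, $\pi$ uniform, $\rho=2^{-1/m}$ and $d=m$. Cells of depth $h$ have $\ell$-diameter at most $\rho^h$, (R2) is automatic, and (9) holds with $4^m$ in place of $2$. The proof is unchanged apart from the value of $C_4$.

## E Proofs of the Corollaries

### E.1 Corollary 1

Implied constants depend only on $\gamma$ and $d$. Put $\lambda=\ln(1/\gamma)$, $D=D_n$ and $x=\ln(1/\varepsilon_n)=L+\lambda D$. Let $\Psi(0)=0$ and $\Psi(k)=(dk+2)\ln\phi(k)$ for $k\ge1$. Then $\Psi(D)\le\ln n<\Psi(D+1)$, and both ends equal

$$dD\big(\ln(1+D)+\lambda D/2+L\big)+O(1+x).$$

Multiplying by $2\lambda/d$ and adding $L^2$ gives

$$\Lambda^2=x^2+2(x-L)\ln(1+D)+O(1+x).$$

If $x$ is bounded by a constant, so is $\Lambda$, and (5) holds. Assume therefore that $x$ is large.

We have $\ln(1+D)=\ln(1+x-L)+O(1)$ and $0\le(x-L)\ln\frac{1+x}{1+x-L}\le L\le x$. With $g(y)=(1-L/y)\ln(1+y)$, it follows that

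$$\Lambda^2=x^2+2xg(x)+O(x)=(x+g(x))^2+O(x).$$

Thus $\Lambda=x+g(x)+O(1)$, and in particular $|\Lambda-x|=O(\ln x)$. For positive $y\ge L$ we have $0\le g'(y)\le(1+\ln(1+y))/y$, so $g(x)=g(\Lambda)+O(1)$. Hence $x=\Lambda-g(\Lambda)+O(1)$, which is (5).

Let $\Lambda_0=\sqrt{2\lambda\ln n/d}$. If $L^2=O(\Lambda_0)$, then $0\le\Lambda-\Lambda_0\le L^2/(2\Lambda_0)=O(1)$ and $(1+\Lambda)^{L/\Lambda}\to1$. This gives (6). ∎

### E.2 Corollary 2

Let $k=\lceil(4\bar d+9)/d\rceil$, $D=D_n-k\ge1$, $n'=\lceil\phi(D)^{dD+2}\rceil$ and $\Phi=\phi(D_n)\ge2$. By (2),

$$\varepsilon_{n'}\le\gamma^{-k}\varepsilon_n,\qquad n'+1\le3n\Phi^{-dk},\qquad 1/\varepsilon_n\le\Phi^2.$$

Let $H$ be the least depth with $\rho^H\le\varepsilon_n$. There are $N=2^H\le2\varepsilon_n^{-\bar d}$ cells of that depth. For each of their representatives $a$, average $M=\lceil N\varepsilon_n^{-2}\rceil$ independent copies of $r+\gamma\hat V_{n'}(s')$. Here $(r,s')$ is drawn at $(s,a)$, and $\hat V_{n'}$ uses depth $D_{n'}$. Return a representative with the largest average.

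The number of calls is at most $NM(n'+1)\le24\,\Phi^{4\bar d+4-dk}n\le n$.

By Theorem 1, each average estimates $Q^*(s,a)$ with bias at most $(C+1)\gamma^{-k}\varepsilon_n$. Its variance is at most $4/M$. So the largest deviation of an average from its mean has expectation at most $\sqrt{4N/M}\le2\varepsilon_n$. By (R1), some representative is $\nu\varepsilon_n$-optimal. The expected loss is therefore at most $(\nu+4+2(C+1)\gamma^{-k})\varepsilon_n$.

For the lower bound, use the instances of Appendix D. By (10), the loss of an action $a$ at $s$ in $\mathcal M_z$ is at least $\min\{\varepsilon,w\ell(a,z_0)\}$. The action returned on $\mathcal M_0$ is independent of $z$. By (9), it lies within distance $8^{-1/d}$ of $z_0$ with probability at most $1/4$. The two runs differ with probability at most $1/4$. Averaged over $z$, the expected loss is thus at least $\frac12w8^{-1/d}\varepsilon=\Omega(\varepsilon_n)$. ∎

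## F Technical Lemmas

**Lemma 1.** *In the setting of Section 4.2, for every integer $K\ge1$ and every $\tau>0$, the output $X$ of $\mathrm{Search}(K,\tau)$ satisfies*

$$\mathbb P\big(|X-f^*|>b+2\tau+C_1K^{-1/d}\big)\le\tfrac14,\qquad C_1=2\nu\Big(\frac{32\kappa}{1-\rho^d}\Big)^{1/d}.$$

*Proof.* Draw the samples of all cells of the infinite tree in advance, which does not change the law of $X$. The errors $\xi_c=\bar Y_c-\mathbb EY(a_c)$ are independent. With $p=(1-\rho^2)/32$, Chebyshev's inequality gives

$$\mathbb P(|\xi_c|>u)\le p\,\tau^2/u^2\qquad(u>0). \tag{12}$$

*Lower deviation.* At every step, each infinite path from the root contains a current leaf. So $X\ge f^*-b-2\tau$ as soon as some infinite path has all its indices at least $f^*-b-2\tau$.

Let $H$ be the least $h\ge0$ with $\nu\rho^h\le\tau$. For $h<H$, (R1) gives $U_{c_h^*}\ge f^*-b+\nu\rho^h+\xi_{c_h^*}$, and $\nu\rho^h>\tau\rho^{-(H-1-h)}$. By (12), the probability that one of these indices is below $f^*-b$ is at most

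$$\sum_{h<H}p\rho^{2(H-1-h)}\le\tfrac1{32}.$$

Every cell $c$ in the subtree rooted at $c_H^*$ has $f(a_c)\ge f^*-\tau$. Call it *open* if $\xi_c\ge-\tau$, in which case $U_c\ge f^*-b-2\tau$. Let $q_k$ be the supremum, over cells of this subtree, of the probability that no downward path of $k$ open cells starts there. Then $q_1\le p$, and independence gives $q_{k+1}\le p+q_k^2$. So $q_k\le2p\le1/16$ for all $k$.

By König's lemma, an infinite open path starts at $c_H^*$ with probability at least $15/16$. Hence $\mathbb P(X<f^*-b-2\tau)\le3/32$.

*Upper deviation.* Let $H'\ge0$ be the largest integer with $\kappa\sum_{h<H'}\rho^{-dh}\le K/32$. By maximality, $K/32<\kappa\rho^{-dH'}/(1-\rho^d)$, so $2\nu\rho^{H'}\le C_1K^{-1/d}$. Put

$$y=f^*+b+\tau+2\nu\rho^{H'}.$$

*Mark* the cells of depth less than $H'$ that are counted in (R2). There are at most $K/32$ of them. An unmarked cell has $f(a_c)+2\nu\rho^{h(c)}\le f^*+2\nu\rho^{H'}$. Its index can therefore exceed $y$ only if $\xi_c>\tau$, which has probability at most $p$.

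Let $\mathcal G$ be the set of cells $c$ such that $c$ and all its ancestors have index greater than $y$. Let $g_h$ be the expected number of cells of depth $h$ in $\mathcal G$, and let $m_h$ be the number of marked cells of depth $h$. By independence, $g_0\le m_0+p$ and $g_h\le m_h+2pg_{h-1}$. Summing up to any finite depth and passing to the limit gives

$$\mathbb E|\mathcal G|\le\frac{K/32+p}{1-2p}\le\frac K8.$$

If $X>y$, all $K$ expanded cells have index greater than $y$. Ancestors of expanded cells are expanded, so $|\mathcal G|\ge K$. By Markov's inequality, $\mathbb P(X>y)\le1/8$. The two failure probabilities sum to at most $7/32$. ∎

**Lemma 2.** *Let $\mu\in[-1,1]$, $b\ge0$ and $I=[\mu-b,\mu+b]$. Suppose that, for each $1\le j\le J$, the output of $\mathcal E_j$ is within $2^{1-j}$ of $I$ with probability at least $3/4$. Then Chain satisfies $|v_J|\le1$ on every run, and*

$$\|\operatorname{dist}(v_J,I)\|_2\le5\cdot2^{-J}.$$

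*Proof.* Each $v_j$ lies between $v_{j-1}$ and $X_j\in[-1,1]$, so $|v_j|\le1$.

Call step $j$ *good* if $\operatorname{dist}(X_j,I)\le2^{1-j}$. Projection onto $[-1,1]$ does not increase the distance to $\mu$. So step $j$ is good whenever more than half of its runs land within $2^{1-j}$ of $I$. By Hoeffding's inequality, it is bad with probability at most $e^{-2(J-j+1)}$.

We claim that $\operatorname{dist}(v_j,I)\le2^{1-j}$ if steps $1,\dots,j$ are good. This holds for $j=0$ because $|\mu|\le1$. For the induction step, there is nothing to prove if $v_j=X_j$. Otherwise, by symmetry, suppose that $v_j=v_{j-1}+2^{1-j}<X_j$. Then

$$\mu-b-2^{2-j}+2^{1-j}\le v_j<X_j\le\mu+b+2^{1-j},$$

which proves the claim.

If the first bad step is $j$, then $\operatorname{dist}(v_J,I)\le2^{2-j}+\sum_{i\ge j}2^{1-i}=2^{3-j}$. Consequently,

$$\mathbb E\operatorname{dist}(v_J,I)^2\le4^{1-J}+\sum_{j=1}^J4^{3-j}e^{-2(J-j+1)}\le4^{-J}\Big(4+\frac{64}{e^2-4}\Big)\le25\cdot4^{-J}.\qquad∎$$
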